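# One Poor Individual Is Enough: A Short Proof That Quantitative Aggregation and Minimal Non-Aggregation Are Incompatible

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main impossibility theorem of Sakamoto (2025): with real-valued well-being and variable finite populations, no social quasi-ordering satisfies weak Pareto, quantitative aggregation, and minimal non-aggregation. The proof compares three profiles, each with one poor individual and one common level for everybody else. With the least choice of its two integers, no contradictory cycle built from these axioms applies either principle fewer times. I also give short proofs of Sakamoto's characterization of same-population leximin and of his possibility result for ratio aggregation, and determine the parameters for which the latter holds.

# 1. Introduction

This paper concerns the conflict between two principles of social evaluation. According to the *aggregation principle*, large gains to enough people justify a small loss to one person. According to the *non-aggregation principle*, a large gain to one poor person justifies small losses to the rich, however numerous they are.

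Fleurbaey and Tungodden (2010) showed that these principles conflict for Paretian quasi-orderings that satisfy replication invariance and Pigou-Dalton transfer.[1] Sakamoto (2025, Proposition 1) dispensed with the last two axioms by using *quantitative aggregation*, under which a fixed number of gainers is enough in every population. His proof, the only earlier one that I know, starts with a group of poor individuals. It raises them one at a time by non-aggregation, and then lowers each of them by a separate series of applications of aggregation, until everyone is worse off than at the start.

I keep two ingredients of that proof: the division of the rich into disjoint groups, and the final contradiction with weak Pareto.[2] The simplification is to put all the aggregation losses on *one* individual and to impose them *first*. She then falls so far that she can also be the beneficiary of every application of non-aggregation. This removes the group of poor individuals and the nested iteration. It also meets a requirement of the stated non-aggregation axiom that the original chain does not always meet, namely that the beneficiary be worst off *after* her gain.

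The contributions are as follows. First, I prove the impossibility theorem directly from the axioms, for all values of their parameters. Second, I show that the resulting cycle is as short as possible. Third, I shorten the proof that anonymity, strong Pareto, replication invariance, and strong non-aggregation characterize same-population leximin. Fourth, I prove that ratio aggregation is compatible with minimal non-aggregation and the standard axioms other than replication invariance exactly when their parameters satisfy one inequality. No proof relies on an earlier result.

---

[1] See also Fleurbaey, Tungodden, and Vallentyne (2009) and Asheim and Zuber (2022).

[2] Profiles with one poor individual appear in the proofs of Sakamoto's Propositions 2 and 3, but both proofs replicate the population in order to apply non-aggregation. The accumulation of many small harms on one victim is familiar from Parfit (1984, Ch. 3).

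# 2. Notation and Definitions

The framework and axioms are those of Sakamoto (2025). A population is a set $N=\{1,\dots,n\}$ with $n>2$, and a profile is a vector $u\in\mathbb R^n$. Its entries in increasing order are $u_{[1]}\le\dots\le u_{[n]}$, and $k*u$ is its $k$-fold replication. A *social quasi-ordering* is a reflexive and transitive relation $\succcurlyeq$ on $\bigcup_{n>2}\mathbb R^n$, with strict part $\succ$ and symmetric part $\sim$. A *social ordering* is a complete one. Only profiles of equal size will be compared, and $u\preccurlyeq v$ means $v\succcurlyeq u$.

The main theorem involves three axioms.

**Weak Pareto.** If $v_i>u_i$ for all $i$, then $v\succ u$.

**Minimal Non-Aggregation.** There are $\theta_r>\theta_p>0$ and $\alpha>\beta>0$ such that, in every population, $v\succcurlyeq u$ whenever, for some $i\in N$ and $M\subseteq N\setminus\{i\}$,

- $\theta_p\ge v_i=v_{[1]}\ge u_i+\alpha$;
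- $u_j=u_{[n]}\ge\theta_r$ and $v_j=v_{[n]}\ge u_j-\beta$ for all $j\in M$;
- everyone else is unaffected.

**Quantitative Aggregation.** There are an integer $m>2$ and $\gamma>\delta>0$ such that, in every population with $n>m$, $v\succcurlyeq u$ whenever, for some $i\in N$ and $M\subseteq N$ with $|M|\ge m$,

- $v_i\ge u_i-\delta$;
- $v_j\ge u_j+\gamma$ for all $j\in M$;
- everyone else is unaffected.

I call the changes from $u$ to $v$ described in these two axioms *non-aggregation moves* and *aggregation moves*. The remaining axioms are needed only for the supplementary results.

**Anonymity.** If $v$ is a permutation of $u$, then $v\sim u$.

**Strong Pareto.** If $v_i\ge u_i$ for all $i$, then $v\succcurlyeq u$. If also $v\ne u$, then $v\succ u$.

**Pigou-Dalton Transfer.** If $u_i-\varepsilon=v_i\ge v_j=u_j+\varepsilon$ for some $\varepsilon>0$, and everyone other than $i$ and $j$ is unaffected, then $v\succcurlyeq u$.

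**Replication Invariance.** For every positive integer $k$, $v\succcurlyeq u$ if and only if $k*v\succcurlyeq k*u$.

**Strong Non-Aggregation.** For each $\alpha>0$ there is $\beta\in(0,\alpha)$ such that, in every population, $v\succcurlyeq u$ whenever, for some $i\in N$ and $M\subseteq N\setminus\{i\}$, we have $v_i=u_i+\alpha$, $v_j=u_j-\beta>v_i$ for all $j\in M$, and everyone else is unaffected.

**Ratio Aggregation.** There are $\lambda\in(0,1)$ and $\gamma>\delta>0$ such that, for every $n$, $v\succcurlyeq u$ whenever the change from $u$ to $v$ is an aggregation move with $m=\lceil\lambda n\rceil$.

# 3. Impossibility and Possibility Results

I begin with the main theorem.

**Proposition 1** (Sakamoto 2025, Proposition 1). *Weak Pareto, quantitative aggregation, and minimal non-aggregation cannot all hold for a social quasi-ordering.*

Proof. Suppose they do. Choose positive integers $l$ with $l\beta>\gamma$ and then $h$ with $h\delta>l\alpha$. Let the population consist of individual 1 and $h$ disjoint groups of $m$ people. Write $\langle x,y\rangle$ for the profile that gives $x$ to individual 1 and $y$ to everyone else. Then

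$$
\langle\theta_p,\ \theta_r+l\beta\rangle
\;\preccurlyeq\;
\langle\theta_p-h\delta,\ \theta_r+l\beta+\gamma\rangle
\;\preccurlyeq\;
\langle\theta_p-h\delta+l\alpha,\ \theta_r+\gamma\rangle .
$$

For the first comparison, apply quantitative aggregation once per group: its members gain $\gamma$ and individual 1 loses $\delta$.

For the second, apply minimal non-aggregation $l$ times: individual 1 gains $\alpha$ and all others lose $\beta$. The axiom applies because, throughout these moves, she is below $\theta_p$ and the others are tied above $\theta_r$.

Since $l\alpha<h\delta$ and $\gamma<l\beta$, everyone is worse off in the last profile than in the first. This contradicts weak Pareto. ∎

For comparison, the original proof follows $l$ poor individuals through two families of profiles, and each link in the second family is itself an iteration. Its first move raises one of the $l$ tied poorest individuals by $\alpha$. If $l\ge2$, as it must be when $\gamma\ge\beta$, that move violates the condition $v_i=v_{[1]}$. The original argument is valid for the stronger axiom in which the beneficiary need only be worst off *before* the change. The proof above covers both versions, since individual 1 is always the unique worst-off person.

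One may ask whether fewer moves would suffice. Fix the parameters of the axioms. A *contradictory cycle* is a finite sequence of profiles of one population that returns to its starting point, in which each step is designated as an aggregation move, a non-aggregation move, or a strict improvement for everyone, and the last kind occurs at least once. The proof above gives such a cycle, with $h$ aggregation moves and $l$ non-aggregation moves.

**Proposition 2.** *If a contradictory cycle has $a$ aggregation moves and $b$ non-aggregation moves, then $b\beta>\gamma$ and $a\delta>b\alpha$. Hence, if $l$ and then $h$ are chosen as small as possible in the proof of Proposition 1, then $b\ge l$ and $a\ge h$.*

Proof. An aggregation move lowers the minimum of a profile by at most $\delta$. A non-aggregation move raises it by at least $\alpha$, because $v_{[1]}\ge u_i+\alpha\ge u_{[1]}+\alpha$. An improvement for everyone raises it strictly. The minimum returns to its initial value, so $a\delta>b\alpha$. In particular, $a\ge1$.

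Suppose that $b\beta\le\gamma$. Among the aggregation moves, let individual $p$ belong to $M$ in $g_p$ of them and play the role of $i$ in $d_p$ of them. Her well-being also returns to its initial value, so

$$0>g_p\gamma-d_p\delta-b\beta\ge(g_p-d_p-1)\gamma .$$

As $g_p$ and $d_p$ are integers, $g_p\le d_p$. Summing over $p$ gives $ma\le a$, which is impossible. Thus $b\beta>\gamma$. It follows that $b\ge l$, and then $a\delta>l\alpha$ gives $a\ge h$. ∎

I turn next to leximin. For profiles of equal size, call $v$ *leximin-better* than $u$ if $v_{[t]}>u_{[t]}$ at the first rank $t$ where they differ.

**The same-population leximin rule.** A social quasi-ordering follows this rule if, for profiles of equal size, $v\succcurlyeq u$ holds exactly when $v$ is leximin-better than $u$ or is a permutation of $u$.

The idea of using replication to amplify non-aggregation is due to Fleurbaey and Tungodden (2010), and it also drives Sakamoto's proof of the next result. Isolating it as a doubling step removes that proof's case distinctions and its family of replicated profiles.

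**Proposition 3** (Sakamoto 2025, Proposition 4). *For a social quasi-ordering, anonymity, strong Pareto, replication invariance, and strong non-aggregation hold together if and only if it follows the same-population leximin rule.*

Proof. Assume the four axioms. Given $\alpha>0$, call $L>0$ *tolerable* if the conclusion of strong non-aggregation holds in every population with $L$ in place of $\beta$. By that axiom, some $L$ is tolerable.

If $L$ is tolerable, so is $2L$. Indeed, suppose that from $u$ to $v$ individual $i$ gains $\alpha$, the members of $M$ lose $2L$ and end above her, and nobody else is affected. Pass from $2*u$ to $2*v$ in two steps. In each step, one copy of $i$ gains $\alpha$, and both copies of every member of $M$ lose $L$ and end above that copy of $i$. Thus $2*v\succcurlyeq2*u$, and so $v\succcurlyeq u$. Therefore arbitrarily large losses are tolerable.

Now let $v$ be leximin-better than $u$. By anonymity, assume that both are in increasing order, and let $t$ be the first index where they differ. Put $\alpha=(v_t-u_t)/2$ and choose a tolerable $L\ge u_n-v_t$. Then

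$$
u\preccurlyeq(u_1,\dots,u_t,\,v_{t+1}+L,\dots,v_n+L)
\preccurlyeq(u_1,\dots,u_{t-1},\,u_t+\alpha,\,v_{t+1},\dots,v_n)\prec v .
$$

The outer comparisons follow from strong Pareto, and the middle one holds because $L$ is tolerable. Together with anonymity, this determines every same-population comparison as the rule requires.

Conversely, $v$ is leximin-better than $u$ exactly when $u$ has more people at the lowest level of well-being where the two head counts differ. This gives anonymity and replication invariance. In a Pareto improvement, or in a change covered by strong non-aggregation, let $x$ be the lowest initial level of an affected individual. All affected individuals end strictly above $x$. The head count therefore falls at $x$ and is unchanged below $x$, so the new profile is leximin-better. ∎

Finally, consider ratio aggregation. The ordering used below is a mixed utilitarian-maximin ordering, a class studied by Bossert and Kamaga (2020), with a weight that depends on population size.

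**Proposition 4.** *Fix the parameters $\theta_r>\theta_p>0$, $\alpha>\beta>0$, $\gamma>\delta>0$, and $\lambda\in(0,1)$ of minimal non-aggregation and ratio aggregation. If $\lambda\alpha\gamma\ge\beta\delta$, some social ordering satisfies these two axioms together with anonymity, strong Pareto, and Pigou-Dalton transfer. If $\lambda\alpha\gamma<\beta\delta$, no social quasi-ordering satisfies these two axioms and weak Pareto.*

Proof. Suppose that $\lambda\alpha\gamma\ge\beta\delta$. For each $n$, put $m=\lceil\lambda n\rceil$ and $c=m\gamma/\delta>1$, and rank profiles by

$$W(u)=(c-1)\,u_{[1]}+\sum_{i\in N}u_i .$$

Anonymity and strong Pareto hold because $W$ is symmetric and strictly increasing. A Pigou-Dalton transfer preserves the sum and does not lower the minimum.

An aggregation move lowers the minimum by at most $\delta$ and raises the sum by at least $m\gamma-\delta$. It therefore changes $W$ by at least $m\gamma-c\delta=0$.

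A non-aggregation move raises the minimum by at least $\alpha$ and changes the sum by at least $\alpha-(n-1)\beta$. It therefore changes $W$ by at least $c\alpha-(n-1)\beta$, which is positive because $c\alpha\ge n\lambda\alpha\gamma/\delta\ge n\beta$.

Now suppose that $\lambda\alpha\gamma<\beta\delta$ and that a quasi-ordering satisfies the three axioms. For large $n$, the numbers $m=\lceil\lambda n\rceil$ and $r=n-1$ satisfy $m\alpha\gamma<r\beta\delta$, and hence $m<r$. Choose positive integers $k,l$ with $m\gamma/\beta<l/k<r\delta/\alpha$. Place the $r$ people other than individual 1 around a circle. Repeat the proof of Proposition 1, using each of the $r$ arcs of $m$ consecutive people $k$ times as the gaining group. Each person on the circle lies in $m$ arcs, so

$$
\langle\theta_p,\ \theta_r+l\beta\rangle
\preccurlyeq
\langle\theta_p-kr\delta,\ \theta_r+l\beta+km\gamma\rangle
\preccurlyeq
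\langle\theta_p-kr\delta+l\alpha,\ \theta_r+km\gamma\rangle .
$$

Since $l\alpha<kr\delta$ and $km\gamma<l\beta$, this contradicts weak Pareto. ∎

Ratio aggregation asks only for *some* $\lambda\in(0,1)$, and $\beta\delta/(\alpha\gamma)<1$. Proposition 4 thus yields Sakamoto's Proposition 6 without its assumption that $\alpha=\gamma$ and $\beta=\delta$.[3] It also shows that, under that assumption, one must take $\lambda\ge(\beta/\alpha)^2$, a restriction that the original proof does not state.

---

[3] Sakamoto notes that his ordering satisfies a stronger non-aggregation axiom, which drops the conditions on ranks and requires only $\theta_p\ge v_i\ge u_i+\alpha$ and $v_j\ge u_j-\beta\ge\theta_p$ for $j\in M$. To obtain this when $\lambda\alpha\gamma\ge\beta\delta$, replace $W$ by $\sum_i\min\{c(u_i-\theta_p),\,u_i-\theta_p\}$, which represents an ordering in his class. The summand is concave, with slope $c$ below $\theta_p$ and slope 1 above it, so the lower bounds $m\gamma-c\delta$ and $c\alpha-(n-1)\beta$ hold again.

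# 4. Concluding Remarks

The conflict between quantitative aggregation and minimal non-aggregation comes from one asymmetry. Giving $\gamma$ to all the rich by aggregation can cost one poor individual an amount that grows with their number. Taking it back by non-aggregation need only repay her an amount that does not depend on their number. I close with two remarks on scope.

First, the proof takes individual 1 down to $\theta_p-h\delta$, which may be negative. The theorem's domain allows this. The original chain can keep the poor within a narrower range, at the price of the stronger non-aggregation axiom described after Proposition 1. I make no claim about domains with a prescribed lower bound on well-being.

Second, the difference between being worst off before and after a gain matters elsewhere. The ordering represented by $u_{[1]}+\frac1n\sum_iu_i$ satisfies strong Pareto, Pigou-Dalton transfer, and replication invariance. A non-aggregation move raises its value by at least $\alpha-\beta$, and a ratio aggregation move changes it by at least $\lambda\gamma-2\delta$. When $\lambda\gamma\ge2\delta$, it thus satisfies both principles as defined in Section 2. Sakamoto's Proposition 2, which rules out this combination of axioms, must therefore be read with a stronger non-aggregation axiom than the one he states. Proposition 1 holds exactly as he states it.
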